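\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\begin{flushleft}
{\Large\bf Identifiability of Subgroup Causal Effects in Randomized Experiments with Unknown Prognostic Indices and No Shadow Variable}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Summary.}\quad
Causal effects are usually identified from nonignorably missing data by excluding a variable from the missing data mechanism, or by fixing a functional form. We study randomized experiments in which neither is done. The probability of a complete record is a product of two arbitrary positive functions, one of the treatment, subgroup and outcome, and one of the subgroup, outcome and $d$ continuous covariates. In each arm the outcome distribution depends smoothly on these covariates through $k$ indices. The indices and the family of distributions are both unknown. We prove that $k+2$ arms with functionally independent indices identify the causal effects given subgroup and covariates. The only further condition is the completeness that is needed even when the continuous covariates do not affect missingness. For every $k$, the result is false with $k+1$ arms. Two arms nevertheless suffice, for any $k<d$, under three additional nondegeneracy conditions. These admit Student outcomes and exclude normal outcomes with constant variance. For categorical outcomes, with $k+2$ arms or with two arms and one index, the complete-data nonparametric rate is attained locally on a dense open set, under additional smoothness, positivity and spanning conditions.
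\end{quotation}

\section{Introduction}

Randomization does not protect a subgroup analysis when the covariates that define the subgroups are missing for reasons related to their values. With no assumption on the missing data mechanism, only bounds are available [1, 2]. Ding and Geng [3] examined five mechanisms for one categorical covariate and a categorical outcome. The first three each omit one variable, the fourth is logistic, and the fifth is unrestricted and gives bounds.

One of their results is special to experiments. Suppose that missingness depends arbitrarily on the covariate and a binary outcome, but not on the treatment. Then complete randomization identifies the subgroup effects from the complete cases alone [3, Theorem 3(2)]. The proof solves two equations, one for each arm, for two unknown probabilities. Ding and Geng left open the cases of continuous outcomes that affect missingness, several nonignorably missing covariates, and missing outcomes.

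Most later work relies on a shadow variable, which is associated with the missing variable and excluded from the mechanism [4, 5]. Yang, Wang and Ding [6] use the outcome in this role. Sun and Fu [7] use the treatment, together with parametric outcome models. Zuo and Yang [8] allow covariates, treatment and outcome all to be missing, and do not need randomization. They require that the outcome not affect the missingness of the covariates, and they exclude one variable from the missingness of the outcome. When that variable is the treatment, their nonparametric result needs at least as many arms as outcome categories. It therefore gives nothing for a continuous outcome with finitely many arms.

We show that the number of arms can be governed by a much smaller quantity, the dimension $k$ of the family of outcome distributions. Normal, Poisson, proportional hazards and proportional odds regressions all have $k=1$, however nonlinear their regression functions are. The analyst needs to know $k$, but neither the family nor the regression functions. Missingness may depend on every variable, provided that the treatment and the continuous covariates do not interact on the multiplicative scale.

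Our main result is that, when the indices of $k+2$ arms vary independently, the dependence of missingness on the continuous covariates causes no loss of identifiability. The complete cases determine the outcome distributions exactly as far as they would if those covariates were valid shadow variables. The number $k+2$ is sharp. We obtain the same conclusion with two arms under nondegeneracy conditions on the family, even when $k$ is only one less than the number of continuous covariates. The results allow continuous and multivariate outcomes, several missing covariates and missing outcomes.

We build on several earlier ideas. The ratio across arms comes from [3], and conditioning to remove an unknown selection factor appears in [9]. Our indices are prognostic scores in the sense of [10]. Linear dimension reduction has been used to search for a valid shadow variable [11], whereas here none need exist. The mixed-derivative step in the proof of Theorem 3 is the argument of Hyv\"arinen, Sasaki and Turner for nonlinear independent component analysis [12]. The example in Theorem 4(2) adapts the helicoid, a classical surface of double translation [13].

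Sections 2 and 3 define the model. Section 4 states the identifiability results, Section 5 treats estimation, and Section 6 checks the conditions in examples. A discussion follows, and the proofs are in the Appendix.

\section{Notation and Assumptions}

We observe $N$ independent subjects from one population. Each has a treatment $T\in\{0,\ldots,L-1\}$, a subgroup $X\in\{1,\ldots,J\}$ and continuous baseline covariates $V$. Every subgroup has positive probability. Given $X=x$, the vector $V$ has a positive density $\rho(v\mid x)$ on a connected open set $\cV\subset\R^d$.

The potential outcomes $Y(t)$ lie in a Borel subset $\cY$ of a Euclidean space. Densities on $\cY$ refer to a $\sigma$-finite measure $\mu$ that gives positive mass to every nonempty relatively open set. This covers categorical, count, continuous and vector outcomes.

\begin{assumption}[Randomization]
$Y=Y(T)$, $\;T\ind\{V,Y(0),\ldots,Y(L-1)\}\mid X$, and $P(T=t\mid X=x)>0$ for all $t$ and $x$.
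\end{assumption}

Let $f_t(y\mid x,v)$ be the density of $Y(t)$ given $(X,V)=(x,v)$. By Assumption 1 it is also the conditional density of $Y$ in arm $t$. We write $CE_{x,v}$ for any contrast of these distributions across arms, such as a difference of means or quantiles. We write $CE_x$ for the same contrast given $X=x$ alone.

\begin{assumption}[At most $k$ indices, $k\ge1$]
Each $f_t$ is positive, continuous in $(v,y)$, and twice continuously differentiable in $v$ for each $y$. For every $(t,x,v)$, the gradients $\nabla_v\log f_t(y\mid x,v)$, $y\in\cY$, span at most $k$ dimensions.
\end{assumption}

The gradient condition holds if $f_t(y\mid x,v)=q_{tx}\{y;s_{tx}(v)\}$ for a smooth index $s_{tx}:\cV\to\R^k$ and a smooth family $q_{tx}$. Both may be nonlinear, and both may differ across arms and subgroups. The condition is vacuous when $k\ge d$.

\section{Missing Data Mechanism}

Let $M=0$ if $X$, $V$ and $Y$ are all recorded, and $M=1$ otherwise. The patterns of missingness among subjects with $M=1$ are unrestricted.

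\begin{assumption}
For some unknown positive measurable functions $\alpha_t$ and $\gamma$,
\[
P(M=0\mid T=t,X=x,V=v,Y=y)=\alpha_t(x,y)\,\gamma(x,v,y).
\]
\end{assumption}

For example, a specimen may be collected with a probability that depends on the treatment, subgroup and outcome. It may then be assayed successfully with a probability that depends on all covariates and the outcome. Taking $\gamma=1$ gives the unrestricted fifth mechanism of [3], and hence the other four. Taking $\alpha_t=1$ gives their third mechanism with covariate $(X,V)$.

Let $\cM_k$ be the set of laws satisfying Assumptions 1--3. We work within one subgroup and drop $x$ from the notation. Among complete cases, the log odds of arm $t$ against arm $0$ are
\begin{equation}\label{h}
h_t(v,y)=\log\frac{P(T=t\mid v,y,M=0)}{P(T=0\mid v,y,M=0)}
=\log f_t(y\mid v)-\log f_0(y\mid v)+a_t(y),
\end{equation}
where $a_t$ is unknown. Both $\gamma$ and $\rho$ have cancelled. The differences $h_t(v,y)-h_t(v',y)$ are continuous, so the law of the complete cases determines them everywhere.

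\begin{definition}
A \emph{rival} is a law in $\cM_k$ that has the true distribution of $(T,X,V,Y)$ given $M=0$. Its outcome densities are denoted by $g_t$. The outcome distributions are \emph{identifiable} if $g_t=f_t$ for all $t$ and all rivals. They are \emph{identifiable up to a tilt} if every rival has $g_t(y\mid v)=w_t(y)f_t(y\mid v)$ for some functions $w_t$.
\end{definition}

\begin{definition}
Arm $t$ is \emph{complete} if $w\equiv1$ is the only positive continuous function with $\int w(y)f_t(y\mid v)\,d\mu(y)=1$ for all $v$.
\end{definition}

If $\gamma$ were known to be free of $v$, then $V$ would be a shadow variable. A tilt is the ambiguity that remains in that case, and completeness is the standard condition that removes it [4, 5].

\section{Identifiability of Causal Effects}

Assumptions 1--3 hold throughout. All further conditions concern the true law only, and rivals range over the whole of $\cM_k$.

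We call the indices \emph{functionally independent} if, for a dense set of $v$, the gradients $\nabla_v\log f_t(y\mid v)$ over all $t$ and $y$ span $Lk$ dimensions. This requires $d\ge Lk$.

\begin{theorem}
Suppose that $L=k+2$ and the indices are functionally independent. Then

\noindent(1) the outcome distributions are identifiable up to a tilt; and

\noindent(2) they are identifiable if and only if every arm is complete, in which case every $CE_{x,v}$ is identifiable.

\noindent Moreover, when $L=k+2$, functional independence is equivalent to the observable condition that the gradients $\nabla_vh_t(v,y)$ span $Lk$ dimensions for a dense set of $v$.
\end{theorem}

To see why one index calls for three arms, take normal outcomes with means $m_t(v)$, variance $\sigma^2$ and $a_t=0$. Then
\[
h_t-h_s=\frac{m_t-m_s}{\sigma^2}\left(y-\frac{m_s+m_t}{2}\right).
\]
Two arms reveal one midpoint and the ratio $(m_1-m_0)/\sigma^2$, which leaves the size of the effect unknown. Three arms reveal three midpoints, and these determine the three means. Theorem 1 shows that neither normality nor knowledge of $a_t$ is needed.

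Other families carry enough information with two arms. Let $K_t(v)$ be the space of directions orthogonal to all the gradients $\nabla_v\log f_t(y\mid v)$, $y\in\cY$. These are the directions that arm $t$ ignores. Consider the following conditions.

\begin{itemize}
\item[(a)] \emph{No shared index.} If a $C^2$ function on an open subset of $\cV$ has zero derivative along both $K_0$ and $K_1$, then it is locally constant.

\item[(b)] \emph{Independent score functions.} Every nonempty open set contains a nonempty open set $U$ with the following property. On $U$, $\log f_t(y\mid v)=\lambda_t\{y;s_t(v)\}$, where $s_t:U\to\R^k$ is $C^2$ with Jacobian of rank $k$ and $\lambda_t(y;\cdot)$ is $C^2$. For any sets $E_t\subset s_t(U)$ of at most $k+1$ points each, the functions
\[
\partial\lambda_t(\,\cdot\,;u)/\partial u_j,\qquad t=0,1,\quad u\in E_t,\quad j=1,\ldots,k,
\]
are linearly independent.

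\item[(c)] \emph{No reflection.} There is no positive measurable function $c$ with $\int c(y)/f_0(y\mid v)\,d\mu(y)=1$ for all $v$ in a nonempty open set.
\end{itemize}

\begin{theorem}
Suppose that $L=2$, $k<d$, and (a)--(c) hold. Then conclusions (1) and (2) of Theorem 1 hold.
\end{theorem}

Condition (a) is much weaker than functional independence. Example 3 satisfies all three conditions with $d=k+1$, for every $k$. Thus it can be enough that each arm ignores one unknown direction. Condition (c) holds if the index of arm $0$ is an open map and $1/f_0$ is strictly convex in one of its coordinates, because the integral is then strictly convex wherever it is finite.

For one index, (a) and (b) can be replaced by conditions on the complete cases.

\begin{theorem}
Suppose that $L=2$, $k=1$ and (c) holds. Suppose also that

\noindent(a$'$) the gradients $\nabla_vh_1(v,y)$, $y\in\cY$, span two dimensions for a dense set of $v$; and

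\noindent(b$'$) as $v$ and $v'$ range over any nonempty open set, the functions $h_1(v,\cdot)-h_1(v',\cdot)$ span at least four dimensions.

\noindent Then conclusions (1) and (2) of Theorem 1 hold.
\end{theorem}

In a larger experiment, conclusions (1) and (2) hold for all arms as soon as some subset of the arms meets the conditions of one of these theorems. If only the subgroup is missing, as in [3], the incomplete cases identify the rest of the law.

\begin{corollary}
Suppose that $T$, $V$ and $Y$ are always observed and that the outcome distributions are identifiable in every subgroup. If the $J$ densities $f_t(\cdot\mid x,v)$ are linearly independent for each $t$ and almost every $v$, then the joint distribution of $(T,X,V,Y,M)$ and every $CE_x$ are identifiable from the observed data.
\end{corollary}

The numbers in Theorems 1 and 3 cannot be lowered, even when missingness does not depend on the treatment and the outcome is always recorded.

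\begin{theorem}
In each case below there are two laws in $\cM_k$, with $J=1$ and $\alpha_t=1$, that have the same distribution of $(T,Y,M)$ and of the complete cases. They have different effects $CE_{x,v}$, and their outcome densities are not related by a tilt.

\noindent(1) $k$ is arbitrary, $L=k+1$, and the first law has functionally independent indices and complete arms.

\noindent(2) $k=1$, $L=2$, and the first law satisfies (a$'$), (c), and (b$'$) with three in place of four.
\end{theorem}

\section{Stability and Estimation}

The proofs of identifiability differentiate $h_t$, which suggests that estimation could be slow. For a categorical outcome this need not be so.

Let $\cY$ have $K$ elements. Fix a closed cube $C\subset\cV$, a smoothness $\beta>2$ and a bound $R$. Let $\Theta$ consist of the pairs $(g,b)$ such that the densities $g_t$ satisfy Assumption 2 on $C$, each $\log g_t(y\mid\cdot)$ has H\"older norm of order $\beta$ at most $R$, and $|b_t(y)|\le R$. Put
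\[
h_t^{g,b}=\log g_t-\log g_0+b_t,\qquad t=1,\ldots,L-1.
\]
Write $\|\cdot\|_U$ for the supremum over $t$, $y$ and $v\in U$.

We use the following result of Stone [14]. Suppose that, on a neighbourhood of $C$, a binary regression function is H\"older of order $\beta$ and the design density is bounded away from zero and infinity. Then a local polynomial estimator has supremum error $O_P(\epsilon_N)$ on $C$, where
\[
\epsilon_N=(\log N/N)^{\beta/(2\beta+d)}.
\]
This is the optimal rate for such a regression with no missing data.

For each $y$, regress the treatment indicators on $V$ among the complete cases with $Y=y$. Truncate the fitted probabilities below at $1/N$ and form the log odds $\hat h$. Let $(\hat g,\hat b)$ minimize $\|h^{g,b}-\hat h\|_C$ over $\Theta$. Neither $\gamma$ nor $\rho$ is estimated.

\begin{theorem}
Assume the conditions of Theorem 1 or Theorem 3, and that $(f,a)\in\Theta$. Assume that, for each $t$ and each nonempty open set $O\subset\cV$, the vectors $f_t(\cdot\mid v)$, $v\in O$, span $\R^K$. Then every point of a dense open subset of $C$ has a neighbourhood $U$ such that

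\noindent(1) for some constant $B$, $\;\|\log g-\log f\|_U\le B\,\|h^{g,b}-h\|_C$ for all $(g,b)\in\Theta$; and

\noindent(2) $\|\log\hat g-\log f\|_U=O_P(\epsilon_N)$, provided that on a neighbourhood of $C$ each $\log f_t$ is H\"older of order $\beta$ and $\rho\gamma$ is bounded away from zero and infinity.
\end{theorem}

Risk differences, log risk ratios and log odds ratios inherit this rate on $U$. No smoothness of the missing data mechanism is required. The set $U$ and the constant $B$ depend on the true law. Complete-data rates were known earlier in the presence of a valid shadow variable [15].

\section{Examples}

Each example describes the true law. The analyst does not need to know that it holds.

\begin{example}[Exponential families]
Let $f_t(y\mid v)\propto c_t(y)\exp\{s_t(v)\phi_t(y)\}$, where $\phi_t$ is real-valued and injective and Assumption 2 holds. This includes normal and Poisson regression. It also includes proportional hazards for uncensored times, with any positive continuous baseline hazard. If the gradients of $s_0,s_1,s_2$ are linearly independent on a dense set, Theorem 1 applies with $k=1$. Each arm is complete by uniqueness of the Laplace transform.
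\end{example}

\begin{example}[Ordinal outcomes]
Let $Y\in\{1,\ldots,K\}$ with $K\ge4$, and let $P\{Y(t)\le y\mid v\}=1/(1+e^{u-c_y})$ with $u=s_t(v)$ and $c_1<\cdots<c_{K-1}$. Suppose that $s_0$ and $s_1$ are $C^2$ with linearly independent gradients on a dense set.

Put $p_y(u)=\log(1+e^{u-c_y})$ and $p_0=p_K=0$. Up to a constant, the log probability of category $y$ is $u\,1(y>1)-p_{y-1}-p_y$. The functions $1,u,p_1,\ldots,p_{K-1}$ are linearly independent on every interval, since the derivatives of the $p_y$ have distinct complex poles. Hence the first four log probabilities are linearly independent modulo constants. This gives (b$'$). It also shows that the score vector has constant direction on no interval, which gives (a$'$). The log probabilities are strictly concave in $u$, which gives (c). The $K$ cumulative probabilities are linearly independent on every interval, which gives completeness and the spanning condition of Theorem 5. Two arms therefore suffice.
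\end{example}

\begin{example}[One ignored direction]
Let $V=(v_0,\ldots,v_k)$ range over $\R^{k+1}$. Let $Y(t)=s_t(V)+\varepsilon\in\R^k$, where $\varepsilon$ is independent of $V$ with Student density $q(e)\propto(\nu+|e|^2)^{-(\nu+k)/2}$, and
\[
s_0=(v_1,\ldots,v_k),\qquad s_1=(v_0,\;v_2-v_0v_1,\;\ldots,\;v_k-v_0^{k-1}v_1).
\]
A function $\varphi$ as in (a) is locally free of $v_0$ and satisfies $\sum_{j=1}^kv_0^{j-1}\partial_j\varphi=0$. All its partial derivatives therefore vanish.

The score functions at $u$ are linear polynomials divided by $\nu+|y-u|^2$. For distinct $u$ these denominators are distinct irreducible real quadratics. So (b) holds on any $U$ with $s_0(U)\cap s_1(U)=\emptyset$. Strict convexity of $1/q$ gives (c).

If $w>0$ and $q*w=1$, the integrals of $w$ over unit balls are bounded. For continuous $\varphi\ge0$ with compact support, $w*\varphi-\int\varphi$ is then bounded and has zero convolution with $q$. The Fourier transform of $q$ is positive, since $q$ is a normal scale mixture. By Wiener's Tauberian theorem $w*\varphi=\int\varphi$, so $w=1$. Both arms are complete, and Theorem 2 gives identifiability.
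\end{example}

\section{Discussion}

Under our conditions, a prognostic covariate does the work of a shadow variable even though it affects missingness. Comparing arms removes its effect on missingness, and the low dimension of the outcome family allows the comparison to be separated into its parts.

Both ingredients matter. Consider a finite outcome. If assignment could depend on $V$ in an unknown way, then any renormalized tilt $w(y)f_t(y\mid v)/Z_t(v)$ would fit the complete cases, because $Z_t$ can be absorbed into the assignment probabilities. Without the restriction to $k$ indices, a common factor $w(v,y)$ would face only $L$ linear constraints for each $v$, which is too few when $K>L$.

The results have several limits. The multiplicative form in Assumption 3 is a substantive restriction. The indices must differ across arms, so the theorems do not cover a treatment that shifts a single index by a constant. When $V$ is also missing, we identify $CE_{x,v}$ and make no claim about its average over $v$. Finally, Theorem 5 is not uniform over laws, and we have not studied computation, confidence intervals, or rates for continuous outcomes.

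\section*{References}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Horowitz JL and Manski CF. Nonparametric analysis of randomized experiments with missing covariate and outcome data. {\it Journal of the American Statistical Association} 2000; {\bf 95}:77--84.
\item Scharfstein D, Onicescu G, Goodman S, and Whitaker R. Analysis of subgroup effects in randomized trials when subgroup membership is missing: application to the second multicenter automatic defibrillator intervention trial. {\it Journal of the Royal Statistical Society, Series C} 2011; {\bf 60}:607--617.
\item Ding P and Geng Z. Identifiability of subgroup causal effects in randomized experiments with nonignorable missing covariates. {\it Statistics in Medicine} 2014; {\bf 33}:1121--1133. arXiv:1401.1264.
\item D'Haultf{\oe}uille X. A new instrumental method for dealing with endogenous selection. {\it Journal of Econometrics} 2010; {\bf 154}:1--15.
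\item Miao W, Liu L, Li Y, Tchetgen Tchetgen EJ, and Geng Z. Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. {\it ACM/IMS Journal of Data Science} 2024. arXiv:1509.02556.
\item Yang S, Wang L, and Ding P. Causal inference with confounders missing not at random. {\it Biometrika} 2019; {\bf 106}:875--888.
\item Sun J and Fu B. Identification and estimation of causal effects with confounders missing not at random. arXiv:2303.05878.
\item Zuo S and Yang F (also listed with Wang Y). Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
\item Liang KY and Qin J. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. {\it Journal of the Royal Statistical Society, Series B} 2000; {\bf 62}:773--786.
\item Hansen BB. The prognostic analogue of the propensity score. {\it Biometrika} 2008; {\bf 95}:481--488.
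\item Zhao P, Wang L, and Shao J. Sufficient dimension reduction and instrument search for data with nonignorable nonresponse. {\it Bernoulli} 2021; {\bf 27}:930--945.
\item Hyv\"arinen A, Sasaki H, and Turner RE. Nonlinear ICA using auxiliary variables and generalized contrastive learning. {\it Proceedings of AISTATS} 2019. arXiv:1805.08651.
\item Agostini D, \c{C}elik T\"O, Struwe J, and Sturmfels B. Theta surfaces. {\it Vietnam Journal of Mathematics} 2021; {\bf 49}:319--347.
\item Stone CJ. Optimal global rates of convergence for nonparametric regression. {\it The Annals of Statistics} 1982; {\bf 10}:1040--1053.
\item Breunig C, Mammen E, and Simoni A. Nonparametric estimation in case of endogenous selection. {\it Journal of Econometrics} 2018; {\bf 202}:268--285.
\end{enumerate}

\section*{Appendix: Proofs of the Theorems}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

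Let $F_t(v)$ be the linear map that sends $\xi\in\R^d$ to the function $y\mapsto\xi\cdot\nabla_v\log f_t(y\mid v)$. Its kernel is $K_t(v)$. Define $G_t(v)$ in the same way for a rival. Both maps have rank at most $k$. By (\ref{h}), $G_t-G_0=F_t-F_0$, so
\begin{equation}\label{W}
W(v)=G_t(v)-F_t(v)\quad\text{does not depend on }t.
\end{equation}
If $W=0$ on a dense set, then for each $y$ the continuous gradient of $\log(g_t/f_t)$ vanishes on the connected set $\cV$. To prove identifiability up to a tilt in every arm, it therefore suffices to find a zero of $W$ in each nonempty open set.

Linear independence of finitely many functions on $\cY$ is witnessed by a nonzero minor at finitely many values of $y$. It thus persists under small changes of $v$. We use this fact repeatedly.

\begin{lemma}
Let $F$ be one of the maps $F_t$ or $G_t$, and let $f$ be the corresponding density. Suppose that $F$ has rank $r$ at $v^*$ and rank at most $r$ nearby. Choose $y_1,\ldots,y_r$ with linearly independent gradients at $v^*$, and put $u(v)=\{\log f(y_j\mid v)\}_{j\le r}$.

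\noindent(1) Near $v^*$, $\log f(y\mid v)=\lambda\{y;u(v)\}$ with $\lambda(y;\cdot)$ of class $C^2$. The map $\Lambda(u):b\mapsto b\cdot\nabla_u\lambda(\,\cdot\,;u)$ is injective, and its range $S(u)$ is the range of $F$.

\noindent(2) No nonzero function belongs to $S(u)$ for all $u$ in a nonempty open set.
\end{lemma}

\noindent{\it Proof.}
(1) Complete $u$ to $C^2$ coordinates $(u,z)$ on a box. Every gradient of $\log f(y\mid\cdot)$ lies in the span of the gradients of the $u_j$, so $\log f$ does not depend on $z$. Since $\lambda(y_j;u)=u_j$, the value of $\Lambda(u)b$ at $y_j$ is $b_j$. This gives injectivity.

(2) Suppose that $\varphi=\Lambda(u)b(u)$ on an open set. Then $b_j(u)=\varphi(y_j)$ is constant, so $\lambda(y;u+\tau b)=\lambda(y;u)+\tau\varphi(y)$ for small $|\tau|$. In particular $\varphi$ is continuous. The densities at $u$ and $u\pm\tau b$ integrate to one, so
\[
\int e^{\lambda(y;u)}[\cosh\{\tau\varphi(y)\}-1]\,d\mu(y)=0.
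\]
Hence $\varphi=0$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem 1.}
(1) Any nonempty open set contains a point where the gradients span $Lk$ dimensions. By Lemma 1, near this point there are coordinates $(u_0,\ldots,u_{L-1},z)$ on a box, with $u_t\in\R^k$ and $\log f_t=\lambda_t(\,\cdot\,;u_t)$. Call a point of the box \emph{regular} if
\begin{equation}\label{reg}
\bigcap_{t\ne j}S_t(u_t)=\{0\}\qquad\text{for every }j.
\end{equation}
For fixed $j$, this says that the linear map
\begin{equation}\label{inj}
(b_t)_{t\ne j}\longmapsto\{\Lambda_t(u_t)b_t-\Lambda_s(u_s)b_s\}_{s,t\ne j}
\end{equation}
is injective, which is an open condition.

The condition also holds on a dense set. In any smaller box, choose the $k+1$ values $u_t$, $t\ne j$, one at a time. The first gives a space of dimension $k$. While the intersection is nonzero, Lemma 1(2) lets us choose the next value so that its dimension drops. After $k$ further choices it is zero. There are finitely many $j$, so the regular points are open and dense in the box.

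Fix a regular point. If $G_t\xi=0$ for all $t$, then $F_t\xi=-W\xi$ for all $t$, and (\ref{reg}) gives $F_t\xi=0$. Thus $\bigcap_t\ker G_t\subset\bigcap_t\ker F_t$, and the latter has codimension $Lk$. The map $\xi\mapsto(G_0\xi,\ldots,G_{L-1}\xi)$ therefore has rank at least $Lk$. Each $G_t$ has rank at most $k$, so this map is onto the product of their ranges.

Consequently every $\xi$ is a sum $\sum_j\xi_j$ with $G_t\xi_j=0$ for all $t\ne j$. For these $t$ we have $W\xi_j=-F_t\xi_j\in S_t(u_t)$. By (\ref{reg}), $W\xi_j=0$. Hence $W=0$ at every regular point.

(2) A tilt $w_t=g_t/f_t$ is positive and continuous, and $\int w_tf_t\,d\mu=1$ for all $v$. Completeness gives $w_t=1$. Conversely, suppose that $w\not\equiv1$ violates completeness of arm $t$. Replacing $w$ by $(1+w)/2$, we may assume $w\ge1/2$. Replace $f_t$ by $wf_t$, $\alpha_t$ by $\alpha_t/(2w)$, and every other $\alpha$, in all arms and subgroups, by half its value. The new law is in $\cM_k$. Its joint density on $\{M=0\}$ is half the original one, so it is a rival.

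For the last assertion, the gradients of the $h_t$ lie in the span of those of the $\log f_t$, which has dimension at most $Lk$. So the observable condition implies functional independence. Conversely, at a regular point, (\ref{reg}) shows that the common kernel of the maps $F_t-F_0$ is $\bigcap_t\ker F_t$, of codimension $Lk$. \hfill$\Box$

\begin{lemma}
Assume (a) and (c). Suppose that, on a nonempty open set, $F_0,F_1,G_0,G_1$ have constant ranks, $K_0\ne K_1$, and $\{\ker G_0,\ker G_1\}=\{K_0,K_1\}$. Then $W=0$ on that set.
\end{lemma}

\noindent{\it Proof.}
The kernels vary continuously, so the matching between them is the same throughout a small ball about any point. Suppose that $\ker G_1=K_0$ and $\ker G_0=K_1$. For each $y$, the derivative of $\log(g_1f_0)$ is $G_1+F_0=G_0+F_1$, which vanishes on $K_0$ and on $K_1$. By (a), $g_1(y\mid v)=c(y)/f_0(y\mid v)$ on the ball, contrary to (c). Hence $\ker G_t=K_t$ for both $t$. The derivative $W$ of $\log(g_0/f_0)$ then vanishes on $K_0$ and on $K_1$, and (a) gives $W=0$. \hfill$\Box$

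\bigskip
\noindent{\it Proof of Theorem 2.}
In a given nonempty open set, take $U$ as in (b). We cannot have $K_0=K_1$ throughout $U$, since a coordinate of $s_0$ would then violate (a). Shrink $U$ so that $K_0\ne K_1$ and so that $G_0$ and $G_1$ have constant ranks. We claim that, at every point of $U$ and for each $t$,
\begin{equation}\label{claim}
\ker G_0\subset K_t\quad\text{or}\quad\ker G_1\subset K_t.
\end{equation}

Suppose that this fails for some $t$ at some point. Note that $K_t=\ker ds_t$ by (b). The coordinates of Lemma 1 provide local $C^1$ vector fields $A\in\ker G_0$ and $B\in\ker G_1$ with $ds_tA\ne0$ and $ds_tB\ne0$ near the point. Take $k+1$ distinct points $v_0,\ldots,v_k$ on a short integral curve of $A$. The values $s_t(v_i)$ are distinct.

By Lemma 1(1), the range of $G_0$ is constant along this curve, and it has dimension at most $k$. By (\ref{W}),
\[
F_1B-F_0B=G_1B-G_0B=-G_0B
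\]
lies in this range. So $\sum_ic_i(F_1B-F_0B)(v_i)=0$ for some $c_i$ that are not all zero. Expand this relation in the functions listed in (b). The coefficients belonging to arm $t$ and the point $s_t(v_i)$ form the vector $\pm c_i\,ds_tB(v_i)$. By (b) they vanish, so every $c_i=0$. This contradiction proves (\ref{claim}).

Each $K_t$ has dimension $d-k$, and each $\ker G_t$ has dimension at least $d-k$. The inclusions in (\ref{claim}) are therefore equalities. Since $K_0\ne K_1$, Lemma 2 applies and proves conclusion (1). Conclusion (2) follows as in Theorem 1. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem 3.}
By (a$'$), $K_0$ and $K_1$ are distinct hyperplanes on a dense open set, so (a) holds. Every nonempty open set contains a box with coordinates $(u_0,u_1,z)$ from Lemma 1, on which $h_1=\lambda_1(u_1)-\lambda_0(u_0)+a_1$. Here $y$ is suppressed, and primes will denote derivatives in $u_t$. Call a point of the box \emph{regular} if $\lambda_0',\lambda_0'',\lambda_1',\lambda_1''$ are linearly independent. This is an open condition.

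\emph{Step 1: regular points are dense.}
Suppose that some smaller box has none. At the outcome value that defines $u_t$, we have $\lambda_t'=1$ and $\lambda_t''=0$. By Lemma 1(2), $\lambda_t''$ cannot be the zero function throughout an interval. After shrinking the box, $P_t(u_t)=\operatorname{span}\{\lambda_t',\lambda_t''\}$ is thus a plane, and $P_0(u_0)\cap P_1(u_1)\ne\{0\}$ for all $u_0$ and $u_1$.

We need the following observation. If a fixed plane $Q$ meets $P_t(u)$ nontrivially for all $u$ in an interval, then, on a subinterval, $Q$ and all the $P_t(u)$ lie in one space of dimension at most three. To prove it, let $m(u)$ be $\lambda_t'(u)$ minus the element of $Q$ that agrees with it at two fixed values of $y$ determining the elements of $Q$. Then $m(u)$ and $m'(u)$ are linearly dependent. Either $m\equiv0$, or on a subinterval one coordinate of $m$ is nonzero and $m'=\kappa m$ for a continuous scalar function $\kappa$. In the second case $m(u)$ is a multiple of one fixed function. The observation follows.

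Apply it with $t=1$ and $Q$ equal to one of the planes $P_0(u_0)$. On some interval $I$, the planes $P_1(u_1)$ span a space $E$ of dimension two or three. Shrink $I$ until every subinterval gives the same $E$. If $\dim E=2$, apply the observation with $t=0$ and $Q=E$. If $\dim E=3$, apply it on $I$ with $t=1$ and $Q=P_0(u_0)$; this gives $P_0(u_0)\subset E$ for each $u_0$.

In both cases $\lambda_0'$ and $\lambda_1'$ lie in one space of dimension at most three throughout a smaller box. By integration, so do the differences $h_1(v,\cdot)-h_1(v',\cdot)$. This contradicts (b$'$).

\emph{Step 2: the kernels agree.}
Near a regular point, $G_1-G_0=F_1-F_0$ has rank two. So $G_0$ and $G_1$ have rank one and distinct kernels. Lemma 1 gives $C^2$ coordinates $(r_0,r_1,z')$ in which $g_t$ depends only on $r_t$. In these coordinates $\partial h_1/\partial z'=0$, so $\partial u_t/\partial z'=0$. Also
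\[
0=\frac{\partial^2h_1}{\partial r_0\partial r_1}
=\sum_{t=0,1}(-1)^{t+1}\left(\lambda_t''\,\frac{\partial u_t}{\partial r_0}\frac{\partial u_t}{\partial r_1}
+\lambda_t'\,\frac{\partial^2u_t}{\partial r_0\partial r_1}\right).
\]
By regularity, $(\partial u_t/\partial r_0)(\partial u_t/\partial r_1)=0$. Hence each $du_t$ is a multiple of $dr_0$ or of $dr_1$. As $du_0$ and $du_1$ are independent, $\{\ker G_0,\ker G_1\}=\{K_0,K_1\}$. Lemma 2 proves conclusion (1), and (2) follows as before. \hfill$\Box$

\bigskip
\noindent{\it Proof of Corollary 1.}
The observed density of $Y$ given $(T,V)=(t,v)$ equals $\sum_xP(X=x\mid t,v)f_t(y\mid x,v)$. Linear independence determines the weights, and hence the law of $(T,X,V,Y)$. Dividing the observed density on $\{M=0\}$ by the density of this law gives the missing data mechanism. Averaging $f_t(y\mid x,v)$ over $V$ given $X=x$ gives $CE_x$. \hfill$\Box$

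\bigskip
\noindent{\it Proof of Theorem 4.}
In each case we construct $f_t$, $g_t=w(v,y)f_t$ with $w$ free of $t$, and positive densities $\rho,\tilde\rho$ such that
\begin{equation}\label{marg}
\int f_t(y\mid v)\rho(v)\,dv=\int g_t(y\mid v)\tilde\rho(v)\,dv\qquad\text{for all }t,y.
\end{equation}
This is enough. Use equal allocation, put $\omega=\tilde\rho w/\rho$, and take $\gamma=\omega/(1+\omega)$ and $\tilde\gamma=1/(1+\omega)$. Then $\rho f_t\gamma=\tilde\rho g_t\tilde\gamma$, so the two laws agree on $\{M=0\}$. By (\ref{marg}) they also give the same distribution of $(T,Y,M)$.

(1) Let $\cY=\{0,\ldots,k+1\}$, $\phi(y)=(y,\ldots,y^k)$, and
\[
q(y;\theta,\epsilon)=\exp\{\theta\cdot\phi(y)+\epsilon y^{k+1}-\psi(\theta,\epsilon)\},
\]
where $\psi$ normalizes. Put $v=(\theta_0,\ldots,\theta_k)$ and $f_t(y\mid v)=q(y;\theta_t,0)$. The indices are functionally independent. The functions $e^{\theta\cdot\phi(y)}$, $y\in\cY$, are linearly independent on every open set, so the arms are complete on any ball $\cV$.

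The mean map $\nabla_\theta\psi(\cdot,0)$ is open. We can thus choose $v^*$ at which the $k+1$ vectors $\nabla_\theta\psi(\theta_t,0)$ are affinely independent. Each $q(y;\cdot,0)$ is analytic and nonconstant, so we can also require $f_1(y\mid v^*)\ne f_0(y\mid v^*)$ for all $y$.

Consider the $k$ equations in $\eta\in\R^k$ which say that $\psi(\theta_t+\eta,\epsilon)-\psi(\theta_t,0)$ has the same value $c$ for all $t$. At $\epsilon=0$ they are solved by $\eta=0$, and their Jacobian at $v^*$ is invertible by affine independence. The implicit function theorem gives a smooth solution $\eta(v,\epsilon)$, with $\eta(v,0)=0$, for small $\epsilon$ and for $v$ in the closure of a small ball $\cV$ about $v^*$. Put
\[
g_t(y\mid v)=q(y;\theta_t+\eta,\epsilon)=w(v,y)f_t(y\mid v),\qquad
w=\exp\{\epsilon y^{k+1}+\eta\cdot\phi(y)-c\}.
\]
Then $g_t$ has $k$ indices. For $\epsilon\ne0$, $\log w$ is a polynomial in $y$ of degree $k+1$, so it is nonzero at some $y\in\cY$. At that category the risk differences $g_1-g_0=w(f_1-f_0)$ and $f_1-f_0$ differ. By completeness, $g$ is not a tilt of $f$.

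It remains to arrange (\ref{marg}). The functions $1$ and $f_t(y\mid\cdot)$, for all $t$ and $y\ge1$, are linearly independent on $\cV$, because the blocks $\theta_t$ vary separately. List them as $\chi_i$. Take $\rho$ uniform and $\tilde\rho=\rho(1+\sum_ib_i\chi_i)$. The condition $\int\tilde\rho=1$ and equations (\ref{marg}) for $y\ge1$ form a square linear system in $b$, and they imply (\ref{marg}) for $y=0$. At $\epsilon=0$ the system has the Gram matrix of the $\chi_i$ and the solution $b=0$. For small $\epsilon$ it therefore has a small solution, and $\tilde\rho>0$.

(2) Let $q_\kappa(e)\propto\exp(e-\kappa\cosh e)$ on $\R$. Write $v=(v_0,v_1)=(m-\tau,m+\tau)\in\R^2$, and define $\tilde\tau$ by $2\sinh\tilde\tau=\sinh\tau$. Put
\begin{align*}
f_1&=q_1(y-m-\tau), & f_0&=q_1(m-\tau-y),\\
g_1&=q_2(y-m-\tilde\tau), & g_0&=q_2(m-\tilde\tau-y).
\end{align*}
Then
\[
\log(f_1/f_0)=2(y-m)+2\sinh\tau\,\sinh(y-m)=\log(g_1/g_0),
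\]
so $g_t/f_t$ is free of $t$. The derivatives of this function in $m$ and $\tau$ are linearly independent, which gives (a$'$). On every nonempty open set its differences span the same space as $1,e^y,e^{-y}$. Condition (c) holds because $1/q_1$ is strictly convex.

The density $g_1$ depends on $v_0$ while $f_1$ does not, so it is not a tilt of $f_1$. The two mean effects equal $2\tau$ and $2\tilde\tau$ up to additive constants. Since $\tau-\tilde\tau$ is strictly increasing, they differ for all but at most one value of $\tau$.

Finally, under $\rho$ let $m+\tau$ and $\tau-m$ be independent with density $q_2$. Under $\tilde\rho$ let $m+\tilde\tau$ and $\tilde\tau-m$ be independent with density $q_1$. Under both laws $Y(1)$ and $-Y(0)$ have density $q_1*q_2$, which is (\ref{marg}). \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem 5.}
(1) Fix an interior point of $C$ that is regular in the sense of the proof of Theorem 1 or 3. Such points form a dense open set. Use the coordinates $u=(u_0,\ldots,u_{L-1},z)$ of that proof. Let $Q$ be a closed box centred at the point, so small that the doubled box $2Q$ consists of regular interior points of $C$.

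Under Theorem 1, let $q^*$ be the centre and $Q'=Q$. Under Theorem 3, choose $q^*\in Q$ and a concentric closed box $Q'\subset Q$ such that
\begin{equation}\label{four}
\lambda_0'(q_0),\ \lambda_0'(q_0^*),\ \lambda_1'(q_1),\ \lambda_1'(q_1^*)
\quad\text{are linearly independent for all }q\in Q'.
\end{equation}
This is possible because the difference quotients of $\lambda_t'$ at the centre converge to $\lambda_t''$. Let $U$ correspond to the interior of $Q'$ shrunk by one half.

Suppose that no constant $B$ works. Then there are $(g^n,b^n)\in\Theta$ with
\[
\|\log g^n-\log f\|_U>n\delta_n,\qquad\delta_n=\|h^{g^n,b^n}-h\|_C.
\]
The left side is bounded, so $\delta_n\to0$. Since $\beta>2$, the set $\Theta$ is compact for $C^2$ convergence of $\log g$. Any limit point satisfies (\ref{W}) on the interior of $C$. The proofs of conclusion (1) above used only (\ref{W}) and local hypotheses, so the limit is a tilt of $f$. The spanning condition makes it equal to $f$. Thus $\log g^n\to\log f$ in $C^2$.

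Define $u^n$ like $u$, with $g_t^n$ in place of $f_t$ at the same outcome values and with the same $z$. Then $u^n\circ u^{-1}$ tends to the identity in $C^1$ on $2Q$. For large $n$ it is injective there and has a $C^1$ inverse $\sigma^n:Q\to2Q$ that tends uniformly to the identity. Also $u^n(U)\subset Q'$.

Consider the point whose $u^n$-coordinates are $q\in Q$. As in Lemma 1, $\log g_t^n$ at this point is a function $\ell_t^n(q_t)$ of $q_t$ alone. The error there is
\[
\omega_t(q)=\ell_t^n(q_t)-\lambda_t\{\sigma_t^n(q)\}\in\R^K.
\]
By the definition of $\delta_n$,
\begin{equation}\label{same}
\omega_t(q)-\omega_t(q')=\omega_0(q)-\omega_0(q')+O(\delta_n)\qquad\text{for all }t,q,q'.
\end{equation}
If $q_t=q_t'$, then uniform continuity of $\Lambda_t$ gives
\begin{equation}\label{lin}
\omega_t(q)-\omega_t(q')=-\{\Lambda_t(q_t)+o(1)\}e_t,\qquad e_t=\sigma_t^n(q)-\sigma_t^n(q').
\end{equation}
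All error terms are uniform in $q$ and $q'$. We show that
\begin{equation}\label{flat}
\omega_t(q)=\omega_t(q^*)+O(\delta_n)\qquad\text{for all }t\text{ and }q\in Q'.
\end{equation}

Under Theorem 1, let $q$ and $q'$ differ only in block $j$ and in $z$. Then (\ref{lin}) holds for all $t\ne j$. The map (\ref{inj}) is injective, uniformly on the compact set $Q$. So (\ref{same}) gives $e_t=O(\delta_n)$ for $t\ne j$, and every $\omega_t$ changes by $O(\delta_n)$. Any $q$ is joined to $q^*$ by $L$ such moves, which proves (\ref{flat}).

Under Theorem 3, consider the cycle $q$, $(q_0,q_1^*,z^*)$, $q^*$, $(q_0^*,q_1,z^*)$. By (\ref{same}), the alternating sum of $\omega_1-\omega_0$ around it is $O(\delta_n)$. On each of the four sides one index coordinate is constant. By (\ref{lin}), the alternating sum is a linear combination of the four vectors in (\ref{four}), each perturbed by $o(1)$. Up to sign, its coefficients are the four scalars $e_t$ of the sides, so these are $O(\delta_n)$. On each side one $\omega_t$ thus changes by $O(\delta_n)$, and by (\ref{same}) so does the other. This proves (\ref{flat}).

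Write $c_t=\omega_t(q^*)$, which is bounded. Summing $g_t^n=f_te^{\omega_t}$ over $y$ and using (\ref{flat}) gives
\[
\sum_yf_t(y\mid v)\{e^{c_t(y)}-1\}=O(\delta_n),\qquad v\in U.
\]
Evaluate this at $K$ fixed points of $U$ where the vectors $f_t(\cdot\mid v)$ form a basis. We obtain $c_t=O(\delta_n)$, and hence $\|\log g^n-\log f\|_U=O(\delta_n)$. This contradicts the choice of the sequence.

(2) The probabilities $P(T=t\mid v,y,M=0)$ are smooth functions of $h$. They are therefore H\"older of order $\beta$ and bounded away from zero near $C$. For each $y$, the complete cases form a sample of size of order $N$ whose design density is bounded away from zero and infinity near $C$. Stone's result gives $\|\hat h-h\|_C=O_P(\epsilon_N)$. Since $(f,a)\in\Theta$, we have $\|h^{\hat g,\hat b}-h\|_C\le2\|\hat h-h\|_C$, and part (1) completes the proof. \hfill$\Box$

\end{document}
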